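# Calibration of Generative Martingale Posteriors: Connected Supports and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantile martingale posterior places its martingale condition on a generator, a map that turns uniform noise into samples. This suggests a route to Bayesian inference with general generative models, but it is not known when such a posterior can be calibrated. We give a necessary and sufficient condition for compactly supported distributions on $\mathbb R^d$. The requirement is a Bernstein–von Mises theorem for smooth test functions, with convergence of first moments, centred at a root-$n$ consistent initial predictive. Some generative martingale posterior meets it if and only if the support of the sampling distribution is connected. When that distribution varies with $n$ on a fixed compact set, the condition is that every shell of fixed width separating two non-negligible masses holds many more than $\sqrt n$ observations. One explicit recursion, with no learning rate to choose and no density estimate, succeeds whenever any scheme does, including at singular distributions. The same threshold governs Gaussian process generators with an arbitrary mean function. Finally, for densities between $1/2$ and $3/2$ on the unit cube, a calibrated generative scheme can reproduce the Bayesian bootstrap if and only if $d\le3$.

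## 1 Introduction

A martingale posterior (MP) quantifies uncertainty by imputing the unobserved population from a sequence of predictives (Fong et al., 2023). In the original construction the predictive probabilities form a martingale, so the imputed data are conditionally identically distributed (c.i.d.; Berti et al., 2004). The simplest example is the Bayesian bootstrap (Rubin, 1981), which satisfies a Bernstein–von Mises (BvM) theorem whatever the shape of the support (Lo, 1987).

Fong and Yiu (2024) proposed a different form of coherence. Their quantile martingale posterior (QMP) requires the *generator* of the predictive to be a martingale, so that learning moves samples and does not reweight them. They proved consistency and contraction in one dimension. They also identified two directions: a functional learning rate, for which they needed a separate density estimate, and a recursive update for multivariate generative models.

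Calibration has since become a central concern. Frazier and Wang (2026) show that coverage depends on the predictive engine, with the QMP as one example of failure. Wang et al. (2026) obtain conservative intervals by bagging. Le (2026) proves a BvM theorem for a regression QMP with an estimated inverse Jacobian as its gain, under positivity conditions. These results leave open whether generative coherence is itself compatible with calibration, once the initial estimate and the update may be chosen freely.

### 1.1 Our contribution

We answer this question for smooth test functions and compact sample spaces in every dimension. There is an exact threshold, which depends only on the geometry of the sampling distribution. Below it, no update rule is calibrated, even with knowledge of the truth. Above it, a single recursion is calibrated, with no assumption that a density exists. For a fixed distribution, the threshold is connectedness of the support.

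The obstruction comes from an identity: the mean squared distance travelled by the generator equals the expected increase in the second moment. Uncertainty of order $n^{-1/2}$ about a cluster weight requires moving that much mass across a gap, and this biases the second moment at first order. The converse, that nothing else can go wrong, rests on the Morse–Sard theorem.

Several ingredients have earlier sources. Replacing weights by displacements is familiar in particle filtering (Reich, 2013; Yang et al., 2013), and our displacement field is the regularized kernel field of Sobolev descent (Mroueh et al., 2019). Gaps in the support are known to slow Wasserstein convergence (Bobkov and Ledoux, 2019). They also obstruct *fitting* a generator that is Lipschitz in its latent variable (Salmona et al., 2022). Our generators may be discontinuous and may fit the data perfectly, and the obstruction concerns their uncertainty.

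Section 2 defines generative MPs and calibration, and Section 3 introduces the recursion. Section 4 contains the main theory, Section 5 returns to quantile estimation, and Section 6 discusses limitations. Full proofs are in the Appendix.

## 2 Generative martingale posteriors

**Assumption 1 (Sampling).** The observations $Y_{1:n}$ are i.i.d. from a distribution $P^*$ on a fixed compact set $K\subset\mathbb R^d$. Unless it is called fixed, $P^*$ may depend on $n$.

This assumption holds throughout. We write $\mathbb P_n$ for the empirical distribution, $Pf=\int f\,dP$, $m_2(P)=\int|x|^2dP$, and $W_p$ for the Wasserstein distance. Probability and expectation given $Y_{1:n}$ are denoted by $\Pi_n$ and $\mathbb E_n$.

### 2.1 Martingale condition and coherence

A *generator* is an element $G_N$ of $B=L^2((0,1);\mathbb R^d)$, whose norm is $\|\cdot\|_2$. Its predictive $P_N$ is the law of $G_N(U)$ for $U\sim\mathcal U(0,1)$. Predictive resampling draws a uniform $V_{N+1}$, imputes $Y_{N+1}=G_N(V_{N+1})$, and updates the generator.

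**Definition 1.** A *generative martingale posterior* (GMP) is a $B$-valued martingale $(G_N)_{N\ge n}$ under $\Pi_n$, where $G_n$ is determined by the data and $\sup_N\mathbb E_n\|G_N\|_2^2<\infty$.

Such a martingale converges a.s. and in mean square to some $G_\infty$ (Pisier, 2016). The posterior is the law of the corresponding distribution $P_\infty$. The QMP is the case $d=1$ with

$$G_{N+1}(u)=G_N(u)+\frac{a(u)}{N+2}\left[u-H_{\rho_{N+1}}(u,V_{N+1})\right],\tag{1}$$

where $a$ is the learning rate and $H_\rho$ is the conditional Gaussian copula. Increasing rearrangement leaves $P_N$ unchanged, so we can ignore it.

In practice, Fong and Yiu (2024) replace (1) by a Gaussian process (GP). We therefore consider a second class.

**Definition 2.** A *Gaussian generator posterior* is the law of $P_\infty$ when $G_\infty$ is a Gaussian element of $B$ under $\Pi_n$. Its mean and covariance may be arbitrary functions of the data.

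### 2.2 Calibration

Fix an integer $s\ge2d+1$. Let $\mathcal F$ consist of all $f\in C^s(\mathbb R^d)$ with $f(0)=0$, $|\nabla f(0)|\le1$, and all partial derivatives of orders $2,\dots,s$ bounded by one. Up to additive and multiplicative constants, $\mathcal F$ contains all quadratic polynomials and all smooth functions with bounded derivatives.

**Definition 3.** A posterior has the *BvM property around* an estimate $\widehat P_n$ if, for every deterministic sequence $f_n\in\mathcal F$,

$$W_1\Big(\mathcal L\big(\sqrt n\,(P_\infty-\widehat P_n)f_n\mid Y_{1:n}\big),\ \mathcal N(0,\operatorname{Var}_{P^*}f_n)\Big)\to0\quad\text{in probability.}$$

The predictive $P_n$ is *root-$n$ consistent* if $\sqrt n(P_n-P^*)f_n=O_P(1)$ for all such sequences, and *efficient* if $\sqrt n(P_n-\mathbb P_n)f_n=o_P(1)$. A GMP is *calibrated* if $P_n$ is efficient and the BvM property holds around $P_n$.

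Centring at the initial predictive is usual in predictive limit theorems (Fortini and Petrone, 2020). Convergence in $W_1$ adds convergence of first absolute moments to weak convergence. Without this, the martingale condition would be vacuous, since any random generator can be given any mean by altering it on an event of probability $1/n$.

## 3 Recursive transport update

### 3.1 From quantiles to vector fields

The Bayesian bootstrap changes $Pf$ in the direction $f(y)-Pf$ when it sees $y$. Moving each sample along a vector field $\nabla\phi$ changes $Pf$ in the direction $P(\nabla\phi\cdot\nabla f)$. If $d=1$ and $P$ has a positive density $p$ and quantile function $Q$, the two directions agree for all $f$ when

$$\phi'(Q(u))=\frac{u-\mathbf 1(y\le Q(u))}{p(Q(u))}.$$

This is the unsmoothed QMP update with the functional learning rate suggested by Fong and Yiu (2024).

In general the matching equation has no solution, so we regularize it. Let $\mathcal H$ be the Sobolev space $H^s(\mathbb R^d)$, with a Matérn reproducing kernel $k$ of any fixed length scale. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for its inner product and norm. For $j=1,\dots,n$, let $\phi_j\in\mathcal H$ be the unique solution of

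$$\mathbb P_n(\nabla\phi_j\cdot\nabla f)+n^{-1/2}\langle\phi_j,f\rangle=f(Y_j)-\mathbb P_nf\qquad\text{for all }f\in\mathcal H.\tag{2}$$

Summing over $j$ gives $\sum_j\phi_j=0$, which will supply the martingale condition. By the representer theorem, (2) reduces to a linear system with one $nd\times nd$ matrix, common to all $j$.

### 3.2 Algorithm

Let $\alpha_i=\{i(i-1)\}^{-1/2}$, so that $\sum_{i>n}\alpha_i^2=1/n$. Both samplers start from $G_n(u)=Y_{\lceil nu\rceil}$, for which $P_n=\mathbb P_n$.

**Algorithm 1 (Transport predictive resampling).** For $i=n+1,n+2,\dots$:

1. Draw $V_i\sim\mathcal U(0,1)$, impute $Y_i=G_{i-1}(V_i)$, and set $J_i=\lceil nV_i\rceil$.
2. Update $G_i(u)=G_{i-1}(u)+\alpha_i\nabla\phi_{J_i}(G_n(u))$.

**Algorithm 2 (GP sampling).**

1. Draw independent $\xi_1,\dots,\xi_n\sim\mathcal N(0,1)$.
2. Return $G_\infty(u)=G_n(u)+n^{-1}\sum_j\xi_j\nabla\phi_j(G_n(u))$.

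As in the QMP, the increments of Algorithm 1 are independent and centred given the data. It is therefore a GMP. Algorithm 2 is the Gaussian generator posterior with the same mean and covariance. Both come with the diagnostic

$$\kappa_n=n^{-3/2}\sum_{j=1}^n\phi_j(Y_j).$$

## 4 Theory

We first hold the data fixed and study predictive resampling. We then let $n\to\infty$.

### 4.1 Predictive asymptotics

Define the *inflation* of a GMP as $I_n=\mathbb E_n m_2(P_\infty)-m_2(P_n)$. For a c.i.d. scheme the analogous quantity is zero.

**Proposition 1.** *(i) Every GMP satisfies*

$$I_n=\mathbb E_n\|G_\infty-G_n\|_2^2\ \ge\ \mathbb E_nW_2^2(P_n,P_\infty).$$

*(ii) If $f\in C^2(\mathbb R^d)$ has Hessian bounded by $M$ in operator norm, then*

$$|\mathbb E_n(P_\infty-P_n)f|\le\tfrac M2I_n,\qquad \mathbb E_n|(P_\infty-P_n)f|\le\sqrt{I_n\,P_n|\nabla f|^2}+\tfrac M2I_n.\tag{3}$$

*(iii) Every law $\Pi$ on distributions with $\int m_2\,d\Pi<\infty$ is the posterior of some GMP. The infimum of $I_n$ over these GMPs is $\inf_\mu\int W_2^2(\mu,P)\,\Pi(dP)$.*

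The last quantity is the value of the barycentre problem of Agueh and Carlier (2011). Thus generative coherence does not restrict the posterior alone. It restricts the relation between the posterior and the predictive that was fitted to the data.

For our samplers, define the random signed measure

$$Z_n=\sqrt n\sum_{i>n}\alpha_i(\delta_{Y_{J_i}}-\mathbb P_n)\qquad\text{or}\qquad Z_n=n^{-1/2}\sum_{j=1}^n\xi_j(\delta_{Y_j}-\mathbb P_n),$$

for Algorithm 1 or 2 respectively. In both cases $Z_nf$ has conditional mean zero and variance $\operatorname{Var}_{\mathbb P_n}f$.

**Proposition 2.** *There is a constant $c_0$, depending only on $K$ and $k$, such that for every data set both algorithms satisfy*

$$\mathbb E_n\sup_{f\in\mathcal F}\big|\sqrt n(P_\infty-\mathbb P_n)f-Z_nf\big|\le c_0\sqrt{\kappa_n}+\tfrac d2\,\kappa_n.$$

The first term is the error from regularizing (2), and the second comes from inflation. The weight $n^{-1/2}$ in (2) allows one quantity to control both.

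### 4.2 Frequentist asymptotics

#### 4.2.1 The square-root law

For a closed set $A$, let $A^\varepsilon=\{x:\operatorname{dist}(x,A)<\varepsilon\}$. Define the *bottleneck mass*

$$b_\varepsilon(P)=\inf\big\{P(A^\varepsilon\setminus A):\ A\text{ closed},\ P(A)\ge\varepsilon,\ P(A^\varepsilon)\le1-\varepsilon\big\},$$

with $\inf\emptyset=1$. The following is our main result.

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

- *(a) $\sqrt n\,b_\varepsilon(P^*)\to\infty$ for every $\varepsilon>0$.*
- *(b) Some GMP with root-$n$ consistent $P_n$ has the BvM property around $P_n$.*
- *(c) Some Gaussian generator posterior has the BvM property around $\mathbb P_n$.*
- *(d) Algorithms 1 and 2 have the BvM property around $\mathbb P_n$. In particular, Algorithm 1 is calibrated.*
- *(e) $\kappa_n\to0$ in probability.*

*The schemes in (b) and (c) may depend on $P^*$.*

*Proof outline.* If (a) fails, we smooth the indicator of one side of a thin shell. Its posterior spread is $o_P(n^{-1/2})$, by (3) in case (b) and by a Gaussian Poincaré inequality in case (c). Conversely, if $\kappa_n$ does not vanish, there are smooth functions with non-vanishing variance and mean squared gradient $O(n^{-1/2})$. The Morse–Sard theorem gives their limit an interval of regular values, whose preimage contains a thin shell. ∎

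Condition (a) says that the expected number of observations in every separating shell is of larger order than $\sqrt n$. For example, let $P^*$ spread mass $\pi_n\le1/3$ uniformly on $[1,2]$ and the rest uniformly on $[0,1]\cup[2,3]$. Calibration is then possible exactly when $\sqrt n\,\pi_n\to\infty$. Condition (e) expresses the same threshold through an observable statistic.

**Corollary 1.** *For fixed $P^*$, conditions (a)–(e) hold if and only if the support of $P^*$ is connected. In that case, under either algorithm, the conditional law of $\sqrt n(P_\infty-\mathbb P_n)$ converges weakly in $\ell^\infty(\mathcal F)$, in probability, to the Gaussian limit of $\sqrt n(\mathbb P_n-P^*)$.*

For a connected support, equal-tailed credible intervals for $P^*f$ thus have asymptotically exact coverage whenever $f\in\mathcal F$ has positive variance. The distribution may have atoms, or may live on an unknown manifold or fractal.

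#### 4.2.2 Disconnected supports

We now describe the failure more precisely. Say that a posterior has the *weak BvM property* if, for each $f\in C_c^\infty(\mathbb R^d)$, the conditional law of $\sqrt n(P_\infty-\mathbb P_n)f$ converges weakly in probability to $\mathcal N(0,\operatorname{Var}_{P^*}f)$. This involves neither moments nor $P_n$.

**Theorem 2.** *Let $P^*$ be fixed. Suppose its support is the union of two compact sets at distance $\ell>0$, with masses $\theta\in(0,1)$ and $1-\theta$.*

*(i) No Gaussian generator posterior has the weak BvM property.*

*(ii) Every GMP with the weak BvM property satisfies*

$$\sqrt n\,I_n\ge\ell^2\sqrt{\theta(1-\theta)/\pi}-o_P(1).$$

*The constant is attained when $P^*$ is supported on two points.*

*(iii) Let $h\in C_c^\infty$ equal one near the first set and zero near the second. If a GMP has efficient $P_n$ and $\sqrt nI_n=o_P(1)$, then its equal-tailed credible intervals for $\theta=P^*h$, at any fixed level, have coverage tending to zero.*

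For the update (1), $I_n\le\|a\|_2^2/(4n)$. Part (iii) therefore covers the QMP started from an efficient estimate, with any data-dependent learning rate satisfying $\|a\|_2=o_P(n^{1/4})$. Part (i) covers its GP version with any initial estimate and any square-integrable learning rate.

The argument also reaches nonlinear generators, such as networks with Gaussian weights.

**Corollary 2.** *Let $P^*$ be fixed with disconnected support. Suppose $G_\infty(u)=\Gamma_n(u,\xi)$, where $\xi$ is a standard normal vector of any dimension and $\Gamma_n$ may depend on the data. If $\Gamma_n(u,\cdot)$ is $L_n$-Lipschitz for all $u$, with $L_n=O_P(1)$, then the BvM property around $\mathbb P_n$ fails.*

#### 4.2.3 The role of dimension

Theorem 1 places no restriction on $d$. A restriction appears when we also ask for uncertainty about the fine structure of $P^*$, because Proposition 1 forces a calibrated GMP to have Wasserstein spread $o_P(n^{-1/4})$. Let $\mathcal P$ be the class of distributions on $[0,1]^d$ with density between $1/2$ and $3/2$.

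**Theorem 3.** *(i) If $d\le3$, there is a GMP that is calibrated along every sequence in $\mathcal P$ and whose posterior is exactly the Bayesian bootstrap. If $d\ge4$, no GMP with this posterior is calibrated at any $P^*\in\mathcal P$.*

*(ii) Let $d\ge4$, and consider any GMP that is calibrated along every sequence in $\mathcal P$. Let $r_n$ be the posterior $(1-\gamma)$-quantile of $W_2(P_n,P_\infty)$, where $\gamma\in(0,1)$. Then for every constant $L$,*

$$\inf_{P^*\in\mathcal P}\Pr\big(W_2(P_n,P^*)\le Lr_n\big)\to0.$$

**Summary.** A generative MP pays for posterior uncertainty by inflating the second moment. For smooth functionals, this cost can be made negligible exactly when the square-root law holds. From dimension four onwards, it is never negligible if Wasserstein credible balls are to cover uniformly over $\mathcal P$.

## 5 Quantile estimation

Let $d=1$ and sort the data, so that $G_n$ is the empirical quantile function. The recursion then recovers the effect of the efficient functional learning rate without estimating a density.

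**Theorem 4.** *Let $P^*$ be fixed, supported on an interval $[x_0,x_1]$, with a continuous positive density $p$ there and quantile function $Q^*$. Under either algorithm, $G_\infty$ is nondecreasing with probability tending to one. Given the data,*

$$\sqrt n\,(G_\infty-G_n)\ \Rightarrow\ \mathbb G/(p\circ Q^*)\quad\text{in }L^2((0,1)),\text{ in probability},$$

*where $\mathbb G$ is a Brownian bridge.*

This is also the limit law of $\sqrt n(G_n-Q^*)$ (van der Vaart, 1998, Lemma 21.4). Hence $L^2$ credible balls centred at $G_n$ have asymptotically exact coverage for $Q^*$.

## 6 Discussion and extensions

We have found the exact range in which generative coherence is compatible with calibration for smooth functionals on a compact sample space. For well-separated clusters, no choice of update repairs the problem. One must allow some reweighting, as c.i.d. schemes and bagging do, or accept a predictive that is under-dispersed by the amount in Theorem 2(ii). The second option also requires non-Gaussian noise.

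### 6.1 One-pass estimation

Our construction separates estimation from resampling, as does that of Fong and Yiu (2024), and a direct solution of (2) costs $O(n^3d^3)$ operations. The impossibility results include one-pass schemes. We do not know whether a practical one-pass recursion attains the threshold, and we have not studied finite-sample performance numerically.

### 6.2 Rough functionals and covariates

For $d\ge2$, our guarantees for Algorithms 1 and 2 concern smooth test functions. Smoothness enters through the Morse–Sard theorem, so rougher classes may have a different threshold. Unbounded sample spaces, and conditional generators with resampled covariates, are also left open.

## References

Agueh, M. and Carlier, G. (2011). Barycenters in the Wasserstein space. *SIAM J. Math. Anal.* 43.

Berti, P., Pratelli, L. and Rigo, P. (2004). Limit theorems for a class of identically distributed random variables. *Ann. Probab.* 32.

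Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.* 261.

Fong, E., Holmes, C. and Walker, S. G. (2023). Martingale posterior distributions. *J. R. Stat. Soc. B* 85.

Fong, E. and Yiu, A. (2024). Bayesian quantile estimation and regression with martingale posteriors. arXiv:2406.03358.

Fortini, S. and Petrone, S. (2020). Quasi-Bayes properties of a procedure for sequential learning in mixture models. *J. R. Stat. Soc. B* 82.

Frazier, D. T. and Wang, H. (2026). Concentration and calibration in predictive Bayesian inference. arXiv:2605.00455.

Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Ann. Probab.* 38.

Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer.

Le, N. A. (2026). Finite-horizon quantile martingale posteriors: raw-urn laws and matrix-gain regression. arXiv:2607.19839.

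Lo, A. Y. (1987). A large sample study of the Bayesian bootstrap. *Ann. Statist.* 15.

Morse, A. P. (1939). The behavior of a function on its critical set. *Ann. of Math.* 40.

Mroueh, Y., Sercu, T. and Raj, A. (2019). Sobolev descent. *AISTATS*.

Niles-Weed, J. and Berthet, Q. (2022). Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.* 50.

Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.* 24.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.

Pisier, G. (2016). *Martingales in Banach Spaces*. Cambridge University Press.

Reich, S. (2013). A nonparametric ensemble transform method for Bayesian inference. *SIAM J. Sci. Comput.* 35.

Rubin, D. B. (1981). The Bayesian bootstrap. *Ann. Statist.* 9.

Salmona, A., De Bortoli, V., Delon, J. and Desolneux, A. (2022). Can push-forward generative models fit multimodal distributions? *NeurIPS*.

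van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

Wang, H., Fong, E. and Frazier, D. T. (2026). Bagged martingale posteriors: calibrated uncertainty quantification for predictive resampling. arXiv:2609.30622.

Yang, T., Mehta, P. G. and Meyn, S. P. (2013). Feedback particle filter. *IEEE Trans. Automat. Control* 58.

## Appendix A Prerequisite theory

Constants $c$ and $C$ do not depend on $n$ and may change between lines.

### A.1 Cited results

**(R1)** If $f:\mathbb R^d\to\mathbb R$ is $C^d$, then $f(\{\nabla f=0\})$ has Lebesgue measure zero. This is the Morse–Sard theorem (Morse, 1939).

**(R2)** If $\xi$ is a standard normal vector and $F$ is Lipschitz, then $\mathbb E|F(\xi)-\mathbb EF(\xi)|\le\sqrt{\pi/2}\,\mathbb E|\nabla F(\xi)|$ (Pisier, 1986).

**(R3)** If $X_i$ are independent and centred with total variance $\sigma^2\in(0,\infty)$, then $W_1(\mathcal L(\sum X_i),\mathcal N(0,\sigma^2))\le\sigma^{-2}\sum\mathbb E|X_i|^3$ (Goldstein, 2010). Infinite sums follow by taking $L^2$ limits.

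**(R4)** Let $\mu,\nu$ have bounded densities on $[0,1]^d$, that of $\mu$ being at least $1/2$. Let $a_j$, $j\in\mathbb N_0^d$, be the coefficients of the difference of the densities in the orthonormal cosine basis. Then $W_2^2(\mu,\nu)\le\sum_{j\ne0}a_j^2/|j|^2$. This follows from $W_2(\mu,\nu)\le2\|\mu-\nu\|_{\dot H^{-1}(\mu)}$ (Peyre, 2018).

### A.2 Sobolev spaces

Since $s\ge2d+1$, the space $\mathcal H$ embeds continuously in $C_b^{\max(d,2)}(\mathbb R^d)$. The representers $k_x$ and $\partial_lk_x$ of $f\mapsto f(x)$ and $f\mapsto\partial_lf(x)$ therefore have uniformly bounded norms. Fix $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ near $K$. By the Leibniz rule, $c_0:=\sup_{f\in\mathcal F}\|\chi f\|<\infty$.

Define positive trace-class operators on $\mathcal H$ by

$$\langle f,D_ng\rangle=\mathbb P_n(\nabla f\cdot\nabla g),\qquad\langle f,\Sigma_ng\rangle=\operatorname{Cov}_{\mathbb P_n}(f,g),$$

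and define $D,\Sigma$ in the same way from $P^*$. The operator $D_n$ averages the i.i.d. operators $\sum_l\partial_lk_{Y_j}\otimes\partial_lk_{Y_j}$, which are bounded in Hilbert–Schmidt norm. Hence $\mathbb E\|D_n-D\|_{\rm HS}^2\le C/n$.

Let $x\mapsto\zeta_x$ be a continuous map from $K$ into a Hilbert space with orthonormal basis $(e_j)$. Dini's theorem gives

$$t_m:=\sup_{x\in K}\sum_{j>m}\langle\zeta_x,e_j\rangle^2\to0\quad\text{as }m\to\infty.\tag{A1}$$

### A.3 The measure $Z_n$

**Lemma A1.** *(i) If $f_n$ are uniformly bounded on $K$, then $W_1(\mathcal L(Z_nf_n\mid Y_{1:n}),\mathcal N(0,\operatorname{Var}_{P^*}f_n))\to0$ in probability.*

*(ii) For fixed $P^*$ and $\zeta$ as above, the conditional law of $\int\zeta_x\,Z_n(dx)$ converges weakly, in probability, to the centred Gaussian law with the covariance of $\zeta_{Y_1}$.*

*Proof.* For Algorithm 2, $Z_nf_n$ is exactly $\mathcal N(0,\operatorname{Var}_{\mathbb P_n}f_n)$. For Algorithm 1 its summands are bounded by $Cn^{-1/2}$, so (R3) puts it within $Cn^{-1/2}$ of this law. Since $\operatorname{Var}_{\mathbb P_n}f_n-\operatorname{Var}_{P^*}f_n=o_P(1)$, part (i) follows.

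Part (i) and the Cramér–Wold device give convergence of the first $m$ coordinates in (ii). The remaining coordinates have conditional mean squared norm at most $t_m$, uniformly in $n$. ∎

## Appendix B Proofs of main results

### B.1 Proposition 1

Let $\Delta=G_\infty-G_n$, so that $\mathbb E_n\Delta=0$. Since $m_2(P_N)=\|G_N\|_2^2$, expanding the square gives $I_n=\mathbb E_n\|\Delta\|_2^2$. The pair $(G_n(U),G_\infty(U))$ couples $P_n$ and $P_\infty$, which proves (i). For later use, if $G_\infty'$ is a conditionally independent copy of $G_\infty$, then

$$2I_n=\mathbb E_n\|G_\infty-G_\infty'\|_2^2.\tag{A2}$$

Taylor's theorem gives $(P_\infty-P_n)f=\int\nabla f(G_n(u))\cdot\Delta(u)\,du+R$ with $|R|\le\frac M2\|\Delta\|_2^2$. The integral has mean zero, and its absolute value is at most $(P_n|\nabla f|^2)^{1/2}\|\Delta\|_2$. This proves (ii).

For (iii), fix $\mu$ with $m_2(\mu)<\infty$, and select optimal couplings of $\mu$ and $P$ measurably in $P$ (Villani, 2009, Corollary 5.22). Split $U$ into two independent uniforms. Use the first to generate $X(U)\sim\mu$. Use the second to generate the other coordinate $G^P(U)$ of the coupling, given $P$ and $X(U)$ (Kallenberg, 2002, Lemma 3.22). The data can be carried through both steps as a parameter. Then $G^P$ generates $P$, and $\|G^P-X\|_2=W_2(\mu,P)$, for $\Pi$-almost every $P$.

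Generate $P\sim\Pi$ from $V_{n+1},V_{n+2},\dots$ and put $G_N=\mathbb E_n[G^P\mid V_{n+1:N}]$. This is a GMP with posterior $\Pi$. Since the mean minimizes expected squared distance,

$$I_n\le\mathbb E_n\|G^P-X\|_2^2=\int W_2^2(\mu,P)\,\Pi(dP).\tag{A3}$$

Part (i) gives the matching lower bound on the infimum. ∎

### B.2 Proposition 2

Put $\lambda=n^{-1/2}$ and $\psi_j=k_{Y_j}-n^{-1}\sum_lk_{Y_l}$. Then $\phi_j=(D_n+\lambda)^{-1}\psi_j$ and $\Sigma_n=n^{-1}\sum_j\psi_j\otimes\psi_j$. Using $\sum_j\phi_j=0$,

$$\kappa_n=\frac\lambda n\sum_j\langle\psi_j,\phi_j\rangle=\operatorname{tr}\big[\Sigma_n(1+\sqrt nD_n)^{-1}\big].\tag{A4}$$

Both algorithms return $G_\infty=G_n+\lambda\nabla\Psi\circ G_n$, where $\Psi=(D_n+\lambda)^{-1}\int k_x\,Z_n(dx)$. Equivalently,

$$\mathbb P_n(\nabla\Psi\cdot\nabla g)+\lambda\langle\Psi,g\rangle=Z_ng\qquad(g\in\mathcal H).\tag{A5}$$

The element $\int k_x\,Z_n(dx)$ is centred with conditional covariance $\Sigma_n$. Taking $g=\Psi$ thus gives

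$$\mathbb E_n\big[\lambda\,\mathbb P_n|\nabla\Psi|^2+\lambda^2\|\Psi\|^2\big]=\kappa_n.\tag{A6}$$

For $f\in\mathcal F$, the Hessian has operator norm at most $d$, and $f=\chi f$ near the data. Taylor's theorem and (A5) with $g=\chi f$ yield

$$\big|\sqrt n(P_\infty-\mathbb P_n)f-Z_nf\big|\le c_0\lambda\|\Psi\|+\tfrac d2\lambda\,\mathbb P_n|\nabla\Psi|^2.$$

The right side does not depend on $f$. Take expectations and apply (A6). ∎

### B.3 Theorem 1

Proposition 2 and Lemma A1(i) give (e)⇒(d), and (d) implies both (b) and (c). We prove the three remaining implications.

#### B.3.1 Sufficiency: (a) implies (e)

In this step we write $P_n^*$ for $P^*$. We first show that

$$v_n:=\sup\big\{\operatorname{Var}_{P_n^*}f:\ f\in\mathcal H,\ \|f\|^2+\sqrt n\,P_n^*|\nabla f|^2\le1\big\}\to0.\tag{A7}$$

Suppose not. Along a subsequence there are $f_n$ with $\|f_n\|\le1$, $P_n^*|\nabla f_n|^2\le n^{-1/2}$ and $\operatorname{Var}_{P_n^*}f_n\ge v>0$. Passing to a further subsequence, $f_n\to f$ weakly in $\mathcal H$ and $P_n^*\to P$ weakly on $K$. The $f_n$ are bounded in $C_b^2$, so $f_n\to f$ and $\nabla f_n\to\nabla f$ uniformly on $K$. Hence $\operatorname{Var}_Pf\ge v$, and there are $y_0<y_1$ with $P(f<y_0)>0$ and $P(f>y_1)>0$.

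The set $f(K\cap\{\nabla f=0\})$ is compact, and it is null by (R1). Choose an interval $[y,y+\delta]\subset(y_0,y_1)$, with $\delta>0$, that avoids it. On the compact set $S=K\cap\{y\le f\le y+\delta\}$, we then have $|\nabla f_n|\ge c>0$ for large $n$. Therefore

$$P_n^*(S)\le c^{-2}n^{-1/2}.$$

Let $A=\{f\le y\}$. Since $f$ is Lipschitz, $A^\varepsilon\subset\{f\le y+\delta\}$ for small $\varepsilon$, and so $K\cap(A^\varepsilon\setminus A)\subset S$. Take also $\varepsilon<\min\{P(f<y_0),P(f>y_1)\}$. The portmanteau theorem gives $P_n^*(A)\ge\varepsilon$ and $P_n^*(A^\varepsilon)\le1-\varepsilon$ for large $n$. Thus $\sqrt n\,b_\varepsilon(P_n^*)\le c^{-2}$ along the subsequence. This contradicts (a) and proves (A7).

Let $T=(1+\sqrt nD)^{-1}$. Then $v_n$ is the operator norm of $T^{1/2}\Sigma T^{1/2}$, and hence of $\Sigma^{1/2}T\Sigma^{1/2}$. The latter operator is also bounded above by $\Sigma$. For a fixed orthonormal basis $(e_j)$ of $\mathcal H$, and $t_m$ from (A1) with $\zeta_x=k_x$,

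$$\operatorname{tr}(\Sigma T)\le mv_n+\sum_{j>m}\operatorname{Var}_{P_n^*}e_j\le mv_n+t_m.$$

Letting $n\to\infty$ and then $m\to\infty$ gives $\operatorname{tr}(\Sigma T)\to0$.

Finally, $M_n=\sqrt n\|D_n-D\|_{\rm HS}$ is $O_P(1)$, and $1+\sqrt nD\preceq(1+M_n)(1+\sqrt nD_n)$. Inversion reverses the order, so (A4) gives $\kappa_n\le(1+M_n)\operatorname{tr}(\Sigma_nT)$. Since $\mathbb E\operatorname{tr}(\Sigma_nT)\le\operatorname{tr}(\Sigma T)\to0$, (e) follows.

#### B.3.2 Test functions for a thin shell

Suppose (a) fails. Then for some $\varepsilon>0$, along a subsequence, there are closed sets $A_n$ with

$$P^*(A_n)\ge\varepsilon,\qquad P^*(A_n^\varepsilon)\le1-\varepsilon,\qquad P^*(A_n^\varepsilon\setminus A_n)\le Cn^{-1/2}.$$

We work along this subsequence. Let $\eta$ be a smooth probability density supported in the ball of radius $\varepsilon/8$. Write $\varrho_n=\operatorname{dist}(\cdot,A_n)$ and set

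$$h_n=\mathbf 1(\varrho_n\le\varepsilon/2)*\eta,\qquad g_n=\mathbf 1(\varepsilon/4\le\varrho_n\le3\varepsilon/4)*\eta.$$

Derivatives of each order are bounded uniformly in $n$, so Definition 3 applies to both sequences.

We have $h_n=1$ on $A_n$ and $h_n=0$ off $A_n^\varepsilon$. The gradient of $h_n$ vanishes unless $3\varepsilon/8\le\varrho_n\le5\varepsilon/8$, and there $g_n=1$. Also $0\le g_n\le\mathbf 1_{A_n^\varepsilon\setminus A_n}$. Consequently,

$$\operatorname{Var}_{P^*}h_n\ge\varepsilon^2,\qquad|\nabla h_n|+|\nabla h_n|^2\le Cg_n,\qquad P^*g_n\le Cn^{-1/2}.\tag{A8}$$

The BvM property, around any centre, now implies

$$\sqrt n\,\mathbb E_n|P_\infty h_n-\mathbb E_nP_\infty h_n|\ge\varepsilon\sqrt{2/\pi}-o_P(1).\tag{A9}$$

We contradict (A9) under each of (b) and (c).

#### B.3.3 Necessity: (b) implies (a)

Convergence in $W_1$ implies convergence of means. Applied to $|x|^2/2\in\mathcal F$, the BvM property around $P_n$ therefore gives

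$$\sqrt n\,I_n=o_P(1).\tag{A10}$$

Root-$n$ consistency and (A8) give $P_n|\nabla h_n|^2\le CP_ng_n=O_P(n^{-1/2})$. By (3),

$$\sqrt n\,\mathbb E_n|(P_\infty-P_n)h_n|\le\big(\sqrt nI_n\cdot\sqrt nP_n|\nabla h_n|^2\big)^{1/2}+C\sqrt nI_n=o_P(1).$$

This contradicts (A9).

#### B.3.4 Necessity: (c) implies (a)

By the Karhunen–Loève expansion, $G_\infty$ has a jointly measurable version for which $G_\infty(u)$ is Gaussian for almost every $u$. Let $\sigma^2(u)$ be the largest eigenvalue of its covariance matrix. Suppose $\chi$ is supported in the centred ball of radius $R$. Since $\mathbb P_n(1-\chi)=0$, convergence of means gives

$$\int_0^1\Pi_n(|G_\infty(u)|>R)\,du\le\mathbb E_nP_\infty(1-\chi)=o_P(n^{-1/2}).$$

Fix $\delta>0$. If $\sigma(u)>\delta$, projecting on a leading eigenvector shows that the integrand is at least $\Pr(|\mathcal N(0,1)|>R/\delta)>0$, whatever the mean. Hence $\operatorname{Leb}\{\sigma>\delta\}=o_P(n^{-1/2})$.

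If $\sigma(u)\le\delta$, then (R2) and (A8) give

$$\mathbb E_n\big|h_n(G_\infty(u))-\mathbb E_nh_n(G_\infty(u))\big|\le C\delta\,\mathbb E_ng_n(G_\infty(u)).\tag{A11}$$

For all other $u$, the left side is at most one. Integrating over $u$,

$$\sqrt n\,\mathbb E_n|P_\infty h_n-\mathbb E_nP_\infty h_n|\le C\delta\sqrt n\,\mathbb E_nP_\infty g_n+o_P(1).$$

Here $\sqrt n\,\mathbb E_nP_\infty g_n=\sqrt n\,\mathbb P_ng_n+o_P(1)=O_P(1)$, and neither this term nor $C$ depends on $\delta$. As $\delta$ is arbitrary, the left side is $o_P(1)$. This contradicts (A9). ∎

### B.4 Corollaries 1 and 2

If the support is disconnected, it splits into two nonempty compact sets at positive distance. Taking $A$ to be one of them gives $b_\varepsilon(P^*)=0$ for small $\varepsilon$.

Suppose the support is connected and $A$ is admissible in the definition of $b_\varepsilon$. The support meets both $A$ and the complement of $A^\varepsilon$, so it contains a point $x$ at distance $\varepsilon/2$ from $A$. The open ball of radius $\varepsilon/2$ about $x$ lies in $A^\varepsilon\setminus A$. By compactness, the mass of such balls is bounded below over $x$ in the support. Thus $b_\varepsilon(P^*)>0$, and (a) holds.

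The map $z\mapsto(\langle z,\chi f\rangle)_{f\in\mathcal F}$ is bounded and linear from $\mathcal H$ to $\ell^\infty(\mathcal F)$. The functional limit in Corollary 1 now follows from Proposition 2, Lemma A1(ii) with $\zeta_x=k_x$, and the central limit theorem in $\mathcal H$.

For Corollary 2, choose a fixed shell of mass zero in B.3.2, so that $\mathbb P_ng_n=0$. By (R2), inequality (A11) holds for all $u$ with $L_n$ in place of $\delta$. Under the BvM property, the left side of (A9) would be at most $CL_n\sqrt n\,\mathbb E_nP_\infty g_n=o_P(1)$, a contradiction. ∎

### B.5 Theorem 2

Fix $0<\delta<\ell/2$. Let $S_1$ and $S_0$ be the closed $\delta$-neighbourhoods of the first and second sets. They are at distance at least $\ell'=\ell-2\delta$ and lie in a centred ball of some radius $R$. Put $O=(S_0\cup S_1)^c$.

Choose smooth $h_i$ with $0\le h_i\le\mathbf 1_{S_i}$ and $h_i=1$ on the corresponding part of the support. Both $P_\infty(O)$ and $P_\infty(S_1)-P_\infty h_1$ lie between zero and $1-P_\infty(h_0+h_1)$, and $h_0+h_1$ equals one on the support. For a conditionally independent copy $G_\infty'$, the weak BvM property therefore gives

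$$\sqrt nP_\infty(O)\Rightarrow0,\qquad\sqrt n\{P_\infty(S_1)-P_\infty'(S_1)\}\Rightarrow\mathcal N(0,2\theta(1-\theta)),\tag{A12}$$

conditionally on the data, in probability. Let $E$ be the set of $u$ for which one of $G_\infty(u),G_\infty'(u)$ is in $S_0$ and the other is in $S_1$. Then

$$\operatorname{Leb}(E)\ge|P_\infty(S_1)-P_\infty'(S_1)|-P_\infty(O)-P_\infty'(O).\tag{A13}$$

**Part (i).** We use the rotation device of Maurey and Pisier (Pisier, 1986). Let $\bar G=\mathbb E_nG_\infty$, let $\vartheta$ be an independent uniform angle, and set

$$G^\vartheta=\bar G+(G_\infty-\bar G)\cos\vartheta+(G_\infty'-\bar G)\sin\vartheta.$$

This has the same conditional law as $G_\infty$. For $u\in E$, the curve $\vartheta\mapsto G^\vartheta(u)$ is a possibly degenerate ellipse that visits both $S_0$ and $S_1$. Let $r$ be its semi-major axis, which is also its maximal speed.

- If $r\le2R$, its distance to $S_0$ lies in $(0,\ell')$ for a set of angles of length at least $\ell'/(2R)$. At these angles it is in $O$.
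- If $r>2R$, its projection on the major axis is a constant plus $r\cos(\vartheta-\vartheta_0)$. The arcs where the cosine is at least $1/2$ and at most $-1/2$ are more than $2R$ apart. One of them therefore lies outside the ball, and hence in $O$.

Each $u\in E$ thus spends at least a fraction $\tau=\min\{1/3,\ell'/(4\pi R)\}$ of the angles in $O$. Given $G_\infty$ and $G_\infty'$ with $\operatorname{Leb}(E)>0$, the proportion of $E$ that $G^\vartheta$ maps into $O$ has mean at least $\tau$. It is therefore at least $\tau/2$ with probability at least $\tau/2$. It follows that

$$\Pi_n\big(\sqrt nP_\infty(O)\ge\tau/2\big)\ge\tfrac\tau2\,\Pi_n\big(\sqrt n\operatorname{Leb}(E)\ge1\big).$$

By (A12) and (A13), the left side tends to zero in probability, while the right side is at least a positive constant minus $o_P(1)$. This is a contradiction.

**Part (ii).** By (A2), $2I_n\ge\ell'^2\,\mathbb E_n\operatorname{Leb}(E)$. Truncation, (A12) and (A13) give

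$$\sqrt n\,\mathbb E_n\operatorname{Leb}(E)\ge\mathbb E|\mathcal N(0,2\theta(1-\theta))|-o_P(1)=2\sqrt{\theta(1-\theta)/\pi}-o_P(1).$$

Letting $\delta\downarrow0$ proves the bound.

For $P^*=\theta\delta_x+(1-\theta)\delta_y$, let $w$ be the Bayesian bootstrap weight of $x$. Put $G_\infty(u)=x$ for $u\le w$ and $G_\infty(u)=y$ otherwise, and form a GMP by conditional expectations as in B.1. Then $2I_n=\ell^2\,\mathbb E_n|w-w'|$. The beta variable $w$ is asymptotically normal and has conditional variance at most $1/(4n)$. Hence the weak BvM property holds and $\sqrt nI_n$ converges to the stated constant.

**Part (iii).** The function $|\nabla h|^2$ vanishes on the support, so efficiency gives $P_n|\nabla h|^2=o_P(n^{-1/2})$. By (3), $\mathbb E_n|(P_\infty-P_n)h|=o_P(n^{-1/2})$. Both endpoints of the interval therefore equal $\mathbb P_nh+o_P(n^{-1/2})$. Since $\sqrt n(\mathbb P_nh-\theta)$ has a nondegenerate normal limit, the coverage tends to zero. ∎

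### B.6 Theorem 3

**Part (i), $d\le3$.** Write the Bayesian bootstrap as $P_\infty=\sum_jE_j\delta_{Y_j}/(n\bar E)$, where the $E_j$ are standard exponential with average $\bar E$. For $f\in\mathcal F$ and $X=\sqrt n(P_\infty-\mathbb P_n)f$, we have $\mathbb E_nX^2\le\operatorname{Var}_{\mathbb P_n}f$ and

$$\bar EX=n^{-1/2}\sum_j(E_j-1)\{f(Y_j)-\mathbb P_nf\}.$$

Since $\mathbb E_n|X-\bar EX|\le Cn^{-1/2}$, (R3) gives the BvM property around $\mathbb P_n$.

Let $P$ be either $\mathbb P_n$ or $P_\infty$. In both cases $\mathbb E(Pg-P^*g)^2\le2\operatorname{Var}_{P^*}(g)/n$ for bounded $g$. Replace $P$ and $P^*$ by their histograms on cubes of side $1/m$, where $m=\lceil n^{1/3}\rceil$. Each moves by at most $\sqrt d/m$ in $W_2$.

The cosine coefficients of the difference of the histograms satisfy $\mathbb Ea_j^2\le C/n$, and Parseval's identity gives $\sum_j\mathbb Ea_j^2\le2m^d/n$. Splitting the sum in (R4) at $|j|=m$,

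$$\mathbb EW_2^2(P,P^*)\le C\Big(m^{-2}+\frac1n\sum_{0<|j|\le m}|j|^{-2}+\frac{m^{d-2}}n\Big)\le Cn^{-2/3},$$

uniformly over $\mathcal P$. The construction in (A3), with $\mu=\mathbb P_n$, thus has $I_n=O_P(n^{-2/3})$. As $\mathbb E_nP_\infty=\mathbb P_n$, the first bound in (3) shows that $P_n$ is efficient. The GMP is therefore calibrated.

**Part (i), $d\ge4$.** Let $d_j$ be the distance from $Y_j$ to its nearest neighbour, and let $w,w'$ be independent Bayesian bootstrap weight vectors. Any coupling must move mass $(w_j-w_j')_+$ away from $Y_j$. The beta marginals give $\mathbb E(w_j-w_j')_+=1/n-1/(2n-1)\ge1/(3n)$ for $n\ge2$. By (A2),

$$2I_n\ge\frac1{3n}\sum_jd_j^2.$$

The density is bounded, so $\Pr(d_j<cn^{-1/d})\le1/4$ for small $c$. By Markov's inequality, with probability at least $1/2$, at least half of the $d_j$ are at least $cn^{-1/d}$. On that event $I_n\ge c^2n^{-2/d}/12$, which contradicts (A10).

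**Part (ii).** Since (A10) holds along every sequence in $\mathcal P$, it holds uniformly over $\mathcal P$. Proposition 1 and Markov's inequality give $r_n^2\le I_n/\gamma=o_P(n^{-1/2})$ uniformly.

We compare this with a standard hypercube lower bound (see Niles-Weed and Berthet, 2022), which we prove in the form needed. Divide the cube into $m^d$ equal cells, now with $m=\lceil(2n)^{1/d}\rceil$. Take a nonzero $\omega\in C_c^\infty((0,1)^d)$ with $\int\omega=0$, $|\omega|\le1/2$ and $|\nabla\omega|\le1$, and put $\beta=\int\omega^2$. Let $\omega_j$ be the translate of $\omega(m\,\cdot)$ supported in cell $j$.

Let $P^*$ have density $1+\sum_j\epsilon_j\omega_j$, with independent uniform signs $\epsilon_j$. Every function $m^{-1}\sum_j\pm\omega_j$ is 1-Lipschitz, so

$$W_2(P_n,P^*)\ge W_1(P_n,P^*)\ge m^{-1}\sum_j|P_n\omega_j-\epsilon_j\beta m^{-d}|.$$

At least $m^d/2$ cells contain no data, and their signs remain independent and uniform given the data. Each corresponding summand is at least $\beta m^{-d}$ with conditional probability at least $1/2$. Hence $W_2(P_n,P^*)\ge\beta/(5m)\ge cn^{-1/4}$ with probability tending to one. The coverage averaged over the signs tends to zero, and so does its infimum. ∎

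### B.7 Theorem 4

We keep $\lambda$ and $\Psi$ from B.2. Stochastic orders refer to the joint law of the data and the sampler. Put $\mathcal E(\phi)=P^*\phi'^2+\lambda\|\phi\|^2$, and let $\eta_n$ be the Hilbert–Schmidt norm of $(D+\lambda)^{-1/2}(D_n-D)(D+\lambda)^{-1/2}$. Then

$$|(\mathbb P_n-P^*)\phi'^2|\le\eta_n\,\mathcal E(\phi)\qquad(\phi\in\mathcal H).\tag{A14}$$

Let $\mu_j$ be the eigenvalues of $D$, which are summable. Since $n\lambda^2=1$, dominated convergence gives

$$\mathbb E\eta_n^2\le\frac1n\int\|(D+\lambda)^{-1/2}\partial k_x\|^4\,P^*(dx)\le\frac C{n\lambda}\operatorname{tr}\big[D(D+\lambda)^{-1}\big]=C\sum_j\frac{\lambda\mu_j}{\mu_j+\lambda}\to0.$$

The map $x\mapsto\zeta_x=\mathbf 1_{[x_0,x)}/p$ is continuous into $L^2(P^*)$. Let $z_n=\int\zeta_x\,Z_n(dx)$. By Lemma A1(ii), $z_n$ is tight, and $z_n\circ Q^*$ has the stated conditional limit.

Since $Z_n$ has total mass zero, $Z_n\phi=P^*(\phi'z_n)$. By (A5), $\Psi$ therefore minimizes

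$$J(\phi)=P^*(\phi'-z_n)^2+\lambda\|\phi\|^2+(\mathbb P_n-P^*)\phi'^2.$$

From $J(\Psi)\le J(0)$ and (A14), we get $(1-\eta_n)\mathcal E(\Psi)\le2\{\mathcal E(\Psi)P^*z_n^2\}^{1/2}$. Thus $\mathcal E(\Psi)=O_P(1)$. In particular, $\lambda\|\Psi''\|_\infty\le C\lambda\|\Psi\|=O_P(n^{-1/4})$. So $x\mapsto x+\lambda\Psi'(x)$ is increasing with probability tending to one, and then $G_\infty$ is nondecreasing.

Fix $\delta>0$. Derivatives of functions in $\mathcal H$ are dense in $L^2(P^*)$. By tightness, there is a finite set $\Lambda\subset\mathcal H$ such that, with probability at least $1-\delta$ for large $n$, some $\phi\in\Lambda$ satisfies $P^*(\phi'-z_n)^2\le\delta^2$. On that event, $J(\Psi)\le J(\phi)$ and (A14) give

$$P^*(\Psi'-z_n)^2+\lambda\|\Psi\|^2\le\delta^2+o_P(1).$$

Hence $\mathcal E(\Psi-\phi)\le4\delta^2+o_P(1)$. Applying (A14) again,

$$\|(\Psi'-\phi')\circ G_n\|_2^2=\mathbb P_n(\Psi'-\phi')^2\le4\delta^2+o_P(1).$$

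For each $\phi\in\Lambda$, $\phi'$ is Lipschitz and $\|G_n-Q^*\|_2=o_P(1)$, so $\|\phi'\circ G_n-\phi'\circ Q^*\|_2=o_P(1)$. On the same event we therefore have $\|\Psi'\circ G_n-z_n\circ Q^*\|_2\le3\delta+o_P(1)$. Since $\delta$ is arbitrary and $\sqrt n(G_\infty-G_n)=\Psi'\circ G_n$, the result follows. ∎
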